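# Regression in random design and regular grids: the critical dimension

Claude

*Autonomous unpublished manuscript*

We consider regression with a random design in dimension $d$. When $d=1$, the warped wavelet procedure sorts the observations and then treats them as equispaced. We ask when the observations can be placed on a regular grid so that every statement holding with probability tending to one for equispaced data, about any algorithm, remains true. We prove that this is possible if and only if $d\le 3$. For $d\le3$ we construct an arrangement from the coordinatewise ranks, in $O(n\log n)$ operations, under which the laws of the arranged and of the equispaced responses are linked by inequalities of Muckenhoupt type. The smoothness threshold in this result is sharp. For $d\ge4$, a quadratic test separates the two laws whatever the arrangement.

*Keywords:* contiguity; nonparametric regression; optimal matching; random design; ranks; warped wavelets

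## 1. Introduction

This paper is concerned with the use, on regression data with a random design, of algorithms written for a regular grid. In dimension one, Kerkyacharian and Picard (2004) propose to sort the observations, ignore their spacings and run the standard wavelet thresholding algorithm. This amounts to expanding the regression function $f$ on a basis warped by the distribution function $G$ of the design. For a version with sample splitting, they obtain the usual rates under regularity conditions on $F=f\circ G^{-1}$. The same device, or the same basis, appears in Cai and Brown (1999) for uniform designs, in the isometric method of Sardy *et al.* (1999), in Chesneau (2007) for block thresholding, and in Kulik and Raimondo (2009) for dependent errors. Each of these papers treats particular estimators, in dimension one.

Our aim is to study the device itself. Sorting assigns one observation to each node of a grid. The same can be attempted in dimension $d$, so that the responses become the pixels of an image. Can this be done so well that whatever is almost certain for equispaced observations of $F$ remains almost certain for this image? If so, rates of convergence, consistency of tests and posterior contraction all carry over, with no need to look inside the algorithms.

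The closest results belong to the theory of asymptotic equivalence; see Brown and Low (1996), Brown *et al.* (2002) and Reiß (2008). Reiß proves that uniform random designs and regular designs are equivalent, in every dimension, over periodic Sobolev classes of smoothness $s>d/2$. His construction replaces the responses by design-dependent linear combinations, whereas we only relabel them. He also considers relabelling in dimension one (his Theorem 2.6 and Remark 2.7), and notes that the displacements of a random design are too large for his bound.

These displacements become much larger in higher dimension. The sum of their squares is bounded in probability for $d=1$, which makes that case of our question elementary. For every assignment, it is at least of order $\log n$ when $d=2$ (Ajtai *et al.* 1984) and $n^{1/3}$ when $d=3$. We will prove that the answer is nevertheless positive for $d\le3$, and that it is negative for $d\ge4$.

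The following heuristic locates the threshold. To compensate for the fluctuation of the number of points in a cube of side $\ell$, one moves its $n\ell^d$ points by about $\ell(n\ell^d)^{-1/2}$. This perturbs the vector of responses by about $\ell$ in Euclidean norm. In Gaussian noise, a deterministic perturbation of this size has a $\chi^2$ cost $\ell^2$, but a centred random one costs only $\ell^4$, a fact familiar from Feldman (1958) and from minimax testing (Ingster and Suslina 2003). There are $\ell^{-d}$ cubes, and the sum of $\ell^{4-d}$ over dyadic scales converges exactly when $d\le3$.

Two difficulties remain. In dimension three the perturbation created by median splits is not sufficiently centred, and this natural arrangement fails. We repair it by random exchanges of neighbours. In dimension four the divergence is only logarithmic, and it must be established for all $n!$ assignments at once.

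The plan is as follows. Section 2 introduces arrangements and their properties, and Section 3 describes our procedure. The results are stated and discussed in Section 4. They are proved in Section 5 from propositions which are postponed to Sections 6–8: Section 6 studies the procedure, Section 7 arbitrary matchings in dimension four and above, and Section 8 Gaussian mixtures.

## 2. Model, arrangements and properties

### 2.1. Regression with random design

We observe $(X_i,Y_i)$, $1\le i\le n$, with
$$Y_i=f(X_i)+\varepsilon_i. \tag{1}$$
The $X_i$ are i.i.d. in $\mathbb R^d$, and the $\varepsilon_i$ are i.i.d. standard normal and independent of them. We assume that $f=F\circ G$, where the warping $G$ is such that $U_i=G(X_i)$ is uniform on $[0,1]^d$. The $a$th coordinate of a point $u$ is written $u^{(a)}$. Our procedure can be computed in two situations.

**(K)** The map $G$ is known. For any known design density one may take the transformation of Rosenblatt (1952).

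**(U)** The coordinates of $X_i$ are independent, with unknown continuous distribution functions $G_a$, and $G(x)=(G_1(x^{(1)}),\dots,G_d(x^{(d)}))$. For $d=1$ this covers every continuous design.

As is usual for wavelet algorithms, we take $n=m^d$ with $m=2^J$, $J\ge1$. The nodes are the elements of $\mathcal K=\{1,\dots,m\}^d$. Node $k$ is located at $t_k$, where $t_k^{(a)}=(k_a-\frac12)/m$.

Let $r$ be the largest integer less than $s$. The Hölder ball $\mathcal C^s(L)$ consists of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,r$ are bounded by $L$, those of order $r$ being $(s-r)$-Hölder with constant $L$.

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Unless otherwise stated, the positive constants $C,c$ depend only on $d,s,L$, and their values may change.

### 2.2. Properties of arrangements

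**Definition 1.** *An arrangement is a random bijection $\pi:\mathcal K\to\{1,\dots,n\}$ computed from the $X_i$ and an independent randomization. It may depend on $G$, but not on $F$ or on the responses. It is a rank arrangement if it uses only the randomization and the coordinatewise ranks of the $U_i$.*

Given an arrangement, put
$$\mathbf F=(F(t_k))_k,\qquad V=(F(U_{\pi(k)}))_k,\qquad D_k=U_{\pi(k)}-t_k,\qquad \xi=(\varepsilon_{\pi(k)})_k .$$
The vector $\xi$ is standard normal and independent of the design and the randomization. We compare the law $P_F$ of the equispaced data $\mathbf F+\xi$ with the law $Q_F$ of the arranged data $(Y_{\pi(k)})_k=V+\xi$. A sequence of arrangements may have the following properties on a class $\Theta$ of functions.

**Property 1** *Contiguity. For all $F_n\in\Theta$ and all Borel sets $A_n$, we have $P_{F_n}(A_n)\to0$ if and only if $Q_{F_n}(A_n)\to0$.*

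**Property 2** *Muckenhoupt property. There exist $C,c,\theta>0$ such that, for all $n$, all $F\in\Theta$ and all Borel sets $A$,*
$$Q_F(A)\le CP_F(A)^\theta+Ce^{-n^c},\qquad P_F(A)\le CQ_F(A)^\theta+Ce^{-n^c}. \tag{2}$$

Property 2 implies Property 1. Apart from the remainder, (2) has the form of the condition by which Coifman and Fefferman (1974) describe $A_\infty$ weights. The weight here is the likelihood ratio of the whole sample.

## 3. The procedure

Let $d\le3$. The rank arrangement $\pi^*$ is computed as follows.

1. Put all the observations and all the nodes in one cell, of level $0$.
2. For $j=0,\dots,dJ-1$, let $a=1+(j \bmod d)$ and split each cell of level $j$ into two cells of level $j+1$. The lower one receives the half of the observations with the smallest $U_i^{(a)}$ and the half of the nodes with the smallest $k_a$. The upper one receives the rest.
3. Each cell of level $dJ$ holds one node and one observation. This defines an arrangement $\pi_0$. If $d\le2$, put $\pi^*=\pi_0$.
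4. If $d=3$, perform six rounds of exchanges: for $a=1,2,3$ in turn, an odd round and then an even round. In a round, each node $k$ with $k_a<m$ of the given parity exchanges its observation with the next node along axis $a$, independently and with probability $p_a(k_a)$. The result is $\pi^*$.

Steps 1–3 build the $k$-d tree of Bentley (1975) with median splits. For $d=1$ they sort the data. To define $p_a$, fix $a$ and put $w_0=1$ and, for $1\le r\le J$,
$$M_r=2^{d(J-r)+d-a},\qquad w_r=\frac{2M_r+2}{2M_r+1}\,w_{r-1},\qquad \gamma_r=1+w_r-2w_{r-1}. \tag{3}$$
Here $M_r$ is the size of a cell just after the $r$th split along axis $a$. For $0\le e\le m$ let
$$\Phi_a(e)=\sum_{r=1}^J2^{J-r-1}\gamma_r\operatorname{dist}(e,2^{J-r+1}\mathbb Z), \tag{4}$$
and for $1\le e<m$ let
$$p_a(e)=\begin{cases}\dfrac{\frac12-\Phi_a(e)}{1+\Phi_a(e-1)-2\Phi_a(e)+\Phi_a(e+1)},& e\text{ odd},\\[3ex] \dfrac{\frac12-\Phi_a(e)}{2-2\Phi_a(e)},& e\text{ even}.\end{cases} \tag{5}$$
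Lemma 1 below shows that $0\le\Phi_a\le5/12$ when $d=3$, so that $0\le p_a\le\frac12$. The procedure takes $O(n\log n)$ operations and has no tuning constant.

## 4. Performance of the arrangements

### 4.1. Dimensions one, two and three

We use the following regularity condition:

$(\mathcal S)\qquad s\ge1$ if $d=1$; $\quad s>1$ if $d=2$; $\quad s\ge\frac32$ if $d=3$.

**Theorem 1.** *Let $d\le3$ and $L>0$, and assume $(\mathcal S)$.*

(i) *The arrangement $\pi^*$ has Property 2 on $\mathcal C^s(L)$.*

(ii) *For every $\eta>0$ there exists $K=K(\eta,d,s,L)$ with the following property. For all $n$ and all $F\in\mathcal C^s(L)$ there is a random vector $h$, independent of $\xi$, such that $|h|\le K$ and*
$$\|Q_F-\operatorname{Law}(\mathbf F+h+\xi)\|\le\eta .$$

In part (ii), the root mean square of the coordinates of $h$ is at most $Kn^{-1/2}$. So the whole effect of the random design is, in law, that of a perturbation of parametric size. Suppose, for instance, that a statistic has the same limit law under $N(\mathbf F+h_n,\mathrm{Id})$ for all sequences $h_n$ of bounded norm. Then it has this limit law under $Q_F$. Part (i) also transfers expected risks.

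**Corollary 1.** *Under the conditions of Theorem 1, let $\mathcal E_n(y,F)$ be the loss of an arbitrary procedure applied to $y\in\mathbb R^{\mathcal K}$. Suppose that $0\le\mathcal E_n\le n^{p_0}$ and $\kappa_n\ge n^{-p_0}$ for some $p_0$. If*
$$\sup_n\ \sup_{F\in\mathcal C^s(L)}\mathbb E_{P_F}(\mathcal E_n/\kappa_n)^p<\infty\qquad\text{for all }p\ge1,$$
*then the same holds with $Q_F$ in place of $P_F$, and conversely.*

The next proposition shows that the threshold $\max(1,d/2)$ in $(\mathcal S)$ cannot be lowered for rank arrangements. It also shows that contiguity cannot be improved to convergence in total variation.

**Proposition 1.** (i) *If $s<d/2$, no sequence of arrangements has Property 1 on $\mathcal C^s(L)$.*

(ii) *If $d=1$ and $s<1$, no sequence of rank arrangements has Property 1 on $\mathcal C^s(L)$.*

(iii) *If $F$ is continuous and not constant, then $\liminf_n\|Q_F-P_F\|>0$ for every sequence of arrangements.*

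### 4.2. Dimension four and above

**Theorem 2.** *Let $d\ge4$, let $F_0$ be bounded and measurable, and put $F_v(u)=F_0(u)+\langle v,u\rangle$. For every sequence of arrangements and every $\eta>0$,*
$$\frac1{(2\eta)^d}\int_{[-\eta,\eta]^d}\|Q_{F_v}-P_{F_v}\|\,dv\longrightarrow1 .$$
*In particular, no sequence of arrangements has Property 1 on $\mathcal C^s(L)$, whatever $s$ and $L$.*

The failure thus occurs even for a known uniform design and linear regression functions. The test used in the proof does not depend on the arrangement. From dimension five on, standard estimators are themselves affected.

**Proposition 2.** *Consider any arrangement and any estimator whose fitted values $\hat F_k$ satisfy*
$$\sum_k(\hat F_k-Y_{\pi(k)})\,t_k^{(a)}=0,\qquad a=1,\dots,d. \tag{6}$$
*Then, for at least one of the functions $F(u)=u^{(a)}$,*
$$\mathbb E\,\frac1n\sum_k|\hat F_k-F(t_k)|\ge c\,n^{-2/d}.$$

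Condition (6) holds for least squares on a space containing the linear functions. It also holds for thresholding in an orthonormal basis, if the vectors subject to thresholding are orthogonal to the linear functions. For $d\ge5$ and $s>2d/(d-4)$, all these estimators miss the rate $n^{-s/(2s+d)}$ by a power of $n$.

A competition between $n^{-2/d}$ and $n^{-1/2}$ is known from variance estimation (Munk *et al.* 2005). It does not decide the case $d=4$, where the two quantities are equal. Dimension four is also critical in the study by Feng and Mordant (2026) of the fluctuations of the optimal matching cost.

### 4.3. Illustration: warped wavelets

Suppose that we are in situation (U), under the conditions of Theorem 1. Let $\hat F$ be an estimator designed for the grid, truncated to $[-n,n]$. Apply it to the arranged data and put $\hat f=\hat F\circ\hat G_n$, where $\hat G_n$ is the vector of empirical marginal distribution functions. If $d=1$ and $\hat F$ is wavelet thresholding, this is the procedure of Kerkyacharian and Picard (2004) without sample splitting. We have
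$$\|\hat f-f\|_\infty\le\|\hat F-F\|_\infty+C\|\hat G_n-G\|_\infty .$$
The inequality of Dvoretzky *et al.* (1956) states that
$$P(\|\hat G_n-G\|_\infty>x)\le Ce^{-2nx^2} \tag{7}$$
for each marginal. Together with Corollary 1, it shows that any sup-norm rate $\kappa_n\ge n^{-1/2}$ which $\hat F$ attains in all moments on the grid is attained by $\hat f$.

This applies in particular to the minimax rate $(\log n/n)^{s/(2s+d)}$ (Stone 1982; see Donoho *et al.* 1995 for thresholding). For $d=3$ and $s>3$, this rate is smaller than $n^{-1/3}$, the distance by which a typical observation has been moved.

Our results have some limits. Theorem 1 assumes Gaussian errors, and covers neither unknown designs with dependent coordinates nor the endpoint $d=2$, $s=1$. For $d=4$, Theorem 2 excludes a transfer valid for all algorithms, but does not say that thresholding itself fails.

## 5. Proofs

### 5.1. Proof of Theorem 1

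After enlarging $L$, we may assume that $s\le2$. Note that $F$ is Lipschitz with constant $C$.

We say that a random vector $W$ is *of type* $(b,\tau)$ if its coordinates can be divided into at most $b$ non-random blocks $\Gamma$ such that the subvectors $W_\Gamma$ are independent and
$$\mathbb E\exp(|W_\Gamma|^2/\tau^2)\le2 .$$

The next two propositions concern $\pi^*$, under the conditions of Theorem 1. They are proved in Section 6.

**Proposition 3.** *We have $|\mathbb EV-\mathbf F|\le C$.*

**Proposition 4.** *There is a filtration $\mathcal F_0\subset\dots\subset\mathcal F_{j_1}$, independent of $\xi$, with $\mathcal F_0$ trivial and $j_1\le dJ+7$, such that $V$ is $\mathcal F_{j_1}$-measurable and $V_j=\mathbb E(V\mid\mathcal F_j)$ satisfies*
$$V_{j+1}-V_j=T_jW_j .$$
*Here $T_j$ is a deterministic matrix of operator norm at most $1$. Conditionally on $\mathcal F_j$, the vector $W_j$ is centred and of type $(2^j,C_0)$. It is conditionally of type $(2^j,\tau_j)$, where $\tau_j=C_02^{-3j/10}$, on an event $E_j\in\mathcal F_j$ with*
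$$P(E_j^c)\le\omega_n:=1\wedge C\exp(-cn^{1/15}).$$

The third proposition is proved in Section 8. Its constants are absolute.

**Proposition 5.** *Let $W$ be of type $(b,\tau)$ and independent of $\xi$, let $T$ have operator norm at most $1$, and let $v$ be a fixed vector. Denote by $\nu$ and $\nu'$ the laws of $v+\xi$ and $v+TW+\xi$. For $\alpha>1$, consider the inequalities*
$$\nu'(A)\le K\nu(A)^{1-1/\alpha},\qquad\nu(A)\le K\nu'(A)^{1-1/\alpha}\qquad\text{for all }A. \tag{8}$$

(i) *If $\alpha(\alpha-1)\tau^2\le2$, they hold with $K=2^b$.*

(ii) *If $W$ is centred, $\alpha\ge2$ and $\alpha\tau\le\frac13$, they hold with $K=\exp(Cb\alpha\tau^4)$. Moreover, $\|\nu-\nu'\|\le Cb^{1/2}\tau^2$.*

Let $\nu_j$ be the law of $V_j+\xi$, so that $\nu_{j_1}=Q_F$, and put $\nu_{-1}=P_F$. Fix $j_0\ge2$, independent of $n$, such that $j^2\tau_j\le\frac13$ for all $j\ge j_0$. We claim that, for $-1\le j<j_1$,
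$$\nu_{j+1}(A)\le K_j\nu_j(A)^{\theta_j}+\omega_n,\qquad \nu_j(A)\le K_j\nu_{j+1}(A)^{\theta_j}+\omega_n, \tag{9}$$
with constants $K_j\ge1$ and $\theta_j\in(0,1)$ which do not depend on $n$.

For $j=-1$, this follows from Proposition 3 and Proposition 5(i), with a single deterministic block. For $j\ge0$, apply Proposition 5 conditionally on $\mathcal F_j$, on the event $E_j$. Then take expectations and use the concavity of $x^{\theta_j}$. When $j<j_0$ we use part (i), with $\alpha$ close to $1$. When $j\ge j_0$ we use part (ii) with $\alpha=j^2$, which gives
$$\theta_j=1-j^{-2},\qquad K_j=\exp(Cj^22^{-j/5}).$$
This proves (9).

The infinite products $\theta=\prod\theta_j$ and $\bar K=\prod K_j$ are positive and finite. We iterate (9), using the subadditivity of $x^{\theta_j}$, and obtain
$$Q_F(A)\le\bar K\{P_F(A)^\theta+(j_1+1)\omega_n^\theta\}.$$
The same holds with $P_F$ and $Q_F$ exchanged. As $(j_1+1)\omega_n^\theta\le C\exp(-n^{1/16})$, part (i) of the theorem follows.

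For $j_0\le j<j_1$, the last assertion of Proposition 5 gives
$$\|\nu_{j+1}-\nu_j\|\le\omega_n+C2^{j/2}\tau_j^2\le C2^{-j/10},$$
because $2^j\le Cn$. We may therefore fix $j$, independently of $n$, so that $\|Q_F-\nu_{j\wedge j_1}\|\le\eta/2$. By Propositions 3 and 4 and the orthogonality of martingale increments, $h'=V_{j\wedge j_1}-\mathbf F$ satisfies $\mathbb E|h'|^2\le C2^j$. Choose $K$ with $C2^j/K^2\le\eta/2$ and put $h=h'1\{|h'|\le K\}$. This proves part (ii). □

### 5.2. Proof of Theorem 2

Write $D^{(a)}=(D_k^{(a)})_k\in\mathbb R^{\mathcal K}$. The following proposition is proved in Section 7.

**Proposition 6.** *If $d\ge4$, there are deterministic positive semidefinite matrices $\Sigma_n$, with $\|\Sigma_n\|_{HS}\le1$, such that*
$$\min_\pi\ \sum_{a=1}^d|\Sigma_n^{1/2}D^{(a)}|^2\longrightarrow\infty\quad\text{in probability},$$
*the minimum being over all bijections.*

Choose $R_n\to\infty$, with $R_n\ge1$, such that $\max_a|\Sigma_n^{1/2}D^{(a)}|\ge R_n$ for all bijections, with probability tending to one. Put
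$$S_v(y)=|\Sigma_n^{1/2}(y-\mathbf F_v)|^2-\operatorname{tr}\Sigma_n,\qquad A_v=\{S_v>R_n/2\}.$$
For a fixed vector $z$, let $q=|\Sigma_n^{1/2}z|^2$. The variable $S_v(\mathbf F_v+z+\xi)$ has mean $q$ and variance $2\|\Sigma_n\|_{HS}^2+4|\Sigma_nz|^2\le2+4q$.

Under $P_{F_v}$ we have $z=0$. Under $Q_{F_v}$ we have $z=z_v=z_0+\sum_av^{(a)}D^{(a)}$, where $z_0$ does not depend on $v$. Chebyshev's inequality gives
$$P_{F_v}(A_v)\le\frac8{R_n^2},\qquad Q_{F_v}(A_v^c)\le\frac{24}{R_n}+P(|\Sigma_n^{1/2}z_v|^2<R_n).$$

Now fix the design and the bijection, and suppose that $|\Sigma_n^{1/2}D^{(a)}|\ge R_n$. When the other coordinates of $v$ are fixed, the values of $v^{(a)}$ for which $|\Sigma_n^{1/2}z_v|^2<R_n$ form an interval of length at most $2R_n^{-1/2}$. By Fubini's theorem, the average over $v$ of the last probability is at most $\eta^{-1}R_n^{-1/2}+o(1)$. This proves the limit. The final assertion follows by taking $F_0=0$ and $\eta$ small. □

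### 5.3. Proof of Corollary 1 and Propositions 1 and 2

*Proof of Corollary 1.* Given $p$, choose $p'>p/\theta$. By Markov's inequality and (2),
$$Q_F(\mathcal E_n>x\kappa_n)\le C'x^{-p'\theta}+Ce^{-n^c},$$
with $C'$ independent of $n$, $F$ and $x$. Integrate against $px^{p-1}dx$ over $1\le x\le n^{2p_0}$. The converse is symmetric. □

*Proof of Proposition 1.* The statistic $\bar S=n^{-1/2}\sum_iY_i$ is unchanged by any arrangement. We use it for (i) and (iii).

(i) As in Brown and Low (1996), we use a function which vanishes on the grid. Let $g\ge0$ be smooth, $1$-periodic and not identically zero, with $g(\frac12)=0$. For small $c$, the function $F_n(u)=cm^{-s}g(mu^{(1)})$ belongs to $\mathcal C^s(L)$. Under $P_{F_n}$, $\bar S$ is standard normal. Under $Q_{F_n}$ its variance is bounded and its mean is of order $n^{1/2}m^{-s}\to\infty$.

(ii) Let $\varphi_n(u)=u+n^{-1/2}u(1-u)$. The $\varphi_n(U_i)$ have the same ranks as the $U_i$, and their density $g_n$ on $[0,1]$ satisfies $\int g_n^2\le1+C/n$. For a rank arrangement, Schwarz's inequality therefore gives
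$$Q_{F\circ\varphi_n}(A)\le CQ_F(A)^{1/2}. \tag{10}$$
Take $F_n(u)=cn^{-s/2}\sin(n^{1/2}u)$. For small $c$, both $F_n$ and $F_n\circ\varphi_n$ belong to $\mathcal C^s(L)$. Their difference is
$$2cn^{-s/2}\sin\{u(1-u)/2\}\cos\{n^{1/2}u+u(1-u)/2\},$$
and its sum of squares over the grid is of order $n^{1-s}\to\infty$. Hence there are sets with $P_{F_n}(A_n)\to0$ and $P_{F_n\circ\varphi_n}(A_n^c)\to0$. Property 1 would give the same limits for $Q$, contradicting (10).

(iii) Under $P_F$, $\bar S$ is normal with variance $1$. Under $Q_F$, after centring, it converges in law to a normal variable with variance $1+\operatorname{Var}F(U_1)>1$. It suffices to compare the two probabilities of the interval of radius $1$ around the $P_F$-mean. □

*Proof of Proposition 2.* Let $\delta(u)$ be the distance from $u$ to the nearest $t_k$. We have
$$\sum_i|U_i|^2-\sum_k|t_k|^2=2\sum_k\langle t_k,D_k\rangle+\sum_k|D_k|^2 .$$
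The left-hand side has mean $nd/(12m^2)=\mathbb E\sum_i\delta(U_i)^2$. Hence
$$-2\,\mathbb E\sum_k\langle t_k,D_k\rangle=\mathbb E\sum_k\{|D_k|^2-\delta(U_{\pi(k)})^2\},$$
and every term on the right is non-negative.

If two points lie within $1/(4m)$ of the same node, one of them is moved by at least $3/(4m)$, and its term is at least $1/(2m^2)$. The expected number of such nodes is at least $cn$. Thus $|\mathbb E\sum_kt_k^{(a)}D_k^{(a)}|\ge cn/m^2$ for some $a$. For $F(u)=u^{(a)}$, condition (6) gives
$$\sum_k|\hat F_k-F(t_k)|\ge\Big|\sum_kt_k^{(a)}(D_k^{(a)}+\xi_k)\Big|,$$
and we take expectations. □

## 6. Median splits and exchanges

In this section $d\le3$ and $Z_k=U_{\pi_0(k)}$. It follows from (7) that the $i$th smallest of $N$ independent uniform variables on $[0,1]$ satisfies
$$P(|U_{(i)}-y|>x)\le Ce^{-Nx^2/2}\qquad\text{whenever }|y-i/N|\le1/N. \tag{11}$$

### 6.1. The position of a single point

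Fix a node $k$. We attach a box to each cell containing $k$, starting from $[0,1]^d$. Suppose that the current cell has $2M$ points and is split along axis $a$. If $k$ goes to the lower half, move the upper face of the box down to the $(M+1)$th smallest $a$th coordinate. Otherwise move the lower face up to the $M$th smallest.

By induction, given the boxes constructed so far, the points of the current cell are i.i.d. uniform in the current box. At each split, the side concerned is multiplied by a $\mathrm{Beta}(M+1,M)$ variable independent of the previous boxes.

Fix an axis $a$, and let $\rho_1,\dots,\rho_J$ be the corresponding factors. Put $\sigma_r=-1$ or $+1$ according as $k$ goes to the lower or the upper half at the $r$th split along this axis. These signs depend only on $k_a$. After $r$ such splits, the side of the box has length $\lambda_r=\rho_1\cdots\rho_r$ and midpoint
$$\tfrac12+\tfrac12\sum_{q\le r}\sigma_q(\lambda_{q-1}-\lambda_q). \tag{12}$$
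If each $\lambda_q$ is replaced by $2^{-q}$, this becomes the midpoint of the dyadic interval of length $2^{-r}$ containing $t_k^{(a)}$. Therefore
$$|Z_k^{(a)}-t_k^{(a)}|\le2^{-r}+\sum_{q\le r}|\lambda_q-2^{-q}|,\qquad0\le r\le J. \tag{13}$$

**Lemma 1.** *We have $0\le\gamma_r\le1/(2M_r+1)$ and*
$$\mathbb EZ_k^{(a)}-t_k^{(a)}=-\sum_{r=1}^J\sigma_r2^{-r-1}\gamma_r=\frac{\Phi_a(k_a)-\Phi_a(k_a-1)}m. \tag{14}$$
*Moreover, $\Phi_a(0)=\Phi_a(m)=0$, and $0\le\Phi_a\le5/12$ if $d=3$.*

*Proof.* By (3), $\gamma_r=1-2M_rw_{r-1}/(2M_r+1)$. The first assertion is thus equivalent to $1\le w_{r-1}\le1+1/(2M_r)$. This holds for $r=1$. If it holds for $r$, then $1\le w_r\le1+1/M_r\le1+1/(2M_{r+1})$, so it holds for $r+1$.

The point $Z_k$ is uniform in the last box, and $\mathbb E\lambda_r=2^{-r}w_r$. Taking expectations in (12) with $r=J$ gives the first equality in (14). The second holds because $\operatorname{dist}(\cdot,2^{J-r+1}\mathbb Z)$ increases by $-\sigma_r$ between $k_a-1$ and $k_a$. The values at $0$ and $m$ are clear from (4). Finally, for $d=3$,
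$$0\le\Phi_a\le\frac12\sum_{l\ge0}\frac{4^l}{2\cdot8^l+1}\le\frac12\Big(\frac13+\frac12\Big).\qquad\square$$

**Lemma 2.** *Let $\delta_n=n^{-1/2}$, $J/m$, $1/m$ for $d=1,2,3$ respectively. Then $\mathbb E|Z_k-t_k|^2\le C\delta_n^2$. Moreover, for a suitable constant $C_1$, the event*
$$\Omega=\{\max_k|Z_k-t_k|\le C_1n^{-3/10}\}$$
*satisfies $P(\Omega^c)\le C\exp(-cn^{1/15})$.*

*Proof.* Since $M_r\ge2^{d(J-r)}$,
$$\sum_{r=1}^J2^{-r}M_r^{-1/2}\le\frac1m\sum_{l<J}2^{l(1-d/2)}\le C\delta_n\le Cn^{-1/3}. \tag{15}$$
We have $\mathbb E(2\rho_q)^2=1+3/(2M_q+1)$ and $\mathbb E(2^r\lambda_r)\ge1$. As the $M_q$ decrease geometrically,
$$\mathbb E(2^r\lambda_r-1)^2\le\prod_{q\le r}\Big(1+\frac3{2M_q+1}\Big)-1\le\frac C{M_r}.$$
The first assertion now follows from (15) and (13) with $r=J$.

Let $r^*$ be the largest $r\le J$ with $M_r\ge n^{1/15}$, or $0$ if there is none. Then $2^{-r^*}\le Cn^{-14/45}$. By (11), outside an event of probability at most $CJ\exp(-cn^{1/15})$,
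$$|2\rho_r-1|\le n^{1/30}M_r^{-1/2}\qquad\text{for all }r\le r^*.$$
These bounds increase geometrically and do not exceed $1$. They therefore imply $|2^r\lambda_r-1|\le Cn^{1/30}M_r^{-1/2}$ for $r\le r^*$. By (13) and (15),
$$|Z_k^{(a)}-t_k^{(a)}|\le C(n^{-14/45}+n^{1/30-1/3})\le Cn^{-3/10}.$$
We conclude by a union bound over $k$ and $a$. □

### 6.2. Centring: proof of Proposition 3

The exchanges are independent of the design and move each observation by at most six nodes. So Lemma 2 gives $\mathbb E|D_k|^2\le C\delta_n^2$. For $d=1$ this suffices, since $F$ is Lipschitz and $n\delta_n^2=1$.

For $d=2,3$, Taylor's formula gives
$$|\mathbb EF(t_k+D_k)-F(t_k)|\le C|\mathbb ED_k|+C\delta_n^s,$$
and $n\delta_n^{2s}\le C$ by $(\mathcal S)$. It remains to prove that $\sum_k|\mathbb ED_k|^2\le C$. For $d=2$, Lemma 1 yields
$$|\mathbb ED_k^{(a)}|\le\sum_r2^{-r}4^{-(J-r)}\le2/m,$$
which is enough.

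Let $d=3$. Say that an arrangement has profile $(\Psi_1,\Psi_2,\Psi_3)$ if
$$\mathbb ED_k^{(a)}=\frac{\Psi_a(k_a)-\Psi_a(k_a-1)}m\qquad\text{for all }k,a.$$
By (14), $\pi_0$ has profile $(\Phi_1,\Phi_2,\Phi_3)$.

Suppose that each pair of neighbours in the layers $k_a=e$ and $k_a=e+1$ is exchanged with probability $p$. The means of the other two coordinates do not change, since they are equal within each pair. The mean of the $a$th coordinate increases in layer $e$, and decreases in layer $e+1$, by $1/m$ times
$$p\{1+\Psi_a(e-1)-2\Psi_a(e)+\Psi_a(e+1)\}.$$
The only effect on the profile is thus to add this quantity to $\Psi_a(e)$.

By (5), the odd round brings $\Psi_a(e)$ to $\frac12$ for every odd $e$. The even round then does the same for every even $e$ with $0<e<m$. After the six rounds, $\mathbb ED_k^{(a)}=0$ unless $k_a\in\{1,m\}$, in which case its absolute value is $1/(2m)$. Hence
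$$\sum_k|\mathbb ED_k|^2=3\cdot2m^2\cdot\frac1{4m^2}=\frac32.\qquad\square$$

### 6.3. The martingale: proof of Proposition 4

Let $B_\Gamma$ be the bounding box of the points of a cell $\Gamma$, that is, the smallest product of intervals containing them. For $0\le j\le dJ$, let $\mathcal F_{j+1}$ be generated by the bounding boxes of the cells of level $j$. The box of a cell is determined by those of its two children, so this is a filtration. The $\sigma$-field $\mathcal F_{dJ+1}$ is generated by the $Z_k$. If $d=3$, we define $\mathcal F_{dJ+1+l}$, $1\le l\le6$, by adding the random choices of the first $l$ rounds.

*Conditional independence.* For $N\ge2$, a *normalized sample* is the image of $N$ i.i.d. uniform points under the increasing, coordinatewise affine map which sends their bounding box onto $[0,1]^d$. It is independent of the bounding box. Indeed, the coordinates are independent, and in each of them the non-extreme values are i.i.d. uniform between the minimum and the maximum.

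Fix a level less than $dJ$ and an allocation of the labels $1,\dots,n$ to the cells of that level. The event that the algorithm produces this allocation is determined by the bounding boxes of the groups of points so defined, because it only compares maxima of some groups with minima of others. Hence, given the allocation and the boxes, the rescaled contents of the cells are independent normalized samples. Their law as point sets does not depend on the allocation, so the same holds given the boxes alone.

Median splits commute with rescaling. If $k\in\Gamma$ and $B_\Gamma$ has lower and upper corners $x,y$, it follows that
$$Z_k=x+(y-x)\odot\zeta_k .$$
Here $\odot$ is the coordinatewise product, and $\zeta_k\in[0,1]^d$ is a function of the normalized sample of $\Gamma$. For a cell with one point we take $\zeta_k=0$. The conditional mean of $F(Z_k)$, given the boxes of this level, is therefore
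$$g_{\Gamma,k}(x,y)=\mathbb EF(x+(y-x)\odot\zeta_k),$$
which is Lipschitz in $(x,y)$ with constant $C$.

*The splitting steps.* For $0\le j\le dJ$, define
$$W_j(k)=\mathbb E(F(Z_k)\mid\mathcal F_{j+1})-\mathbb E(F(Z_k)\mid\mathcal F_j).$$
Then $V_{j+1}-V_j=T_jW_j$, where $T_j$ is the mean of the permutation matrix of Step 4, or the identity if $d\le2$. Its operator norm is at most $1$.

For $j\ge1$, take as blocks the cells $\Gamma$ of level $j-1$. Each block of $W_j$ is a function of $B_\Gamma$ and of the normalized sample of $\Gamma$. The blocks are thus conditionally independent and centred.

To bound them, split $N$ uniform points of $[0,1]^d$ along axis $a$, and consider the bounding boxes of the two children. Along axis $a$, their endpoints are the order statistics of ranks $1,N/2,N/2+1,N$. Along the other axes, they are extremes of $N/2$ i.i.d. uniform variables. By (11), the largest difference between these endpoints and those of the two half-cubes exceeds $x$ with probability at most $Ce^{-cNx^2}$. Normalizing the sample moves each coordinate by at most this same difference.

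Consequently, if $\Gamma$ has $N$ points, the corners of the boxes of its children lie within $\operatorname{diam}(B_\Gamma)\Delta$ of those of the two halves of $B_\Gamma$, where $\Delta$ is independent of $\mathcal F_j$ and $P(\Delta>x)\le Ce^{-cNx^2}$. The Lipschitz property of the conditional means gives
$$|(W_j)_\Gamma|\le C\operatorname{diam}(B_\Gamma)\,N^{1/2}(\Delta+\mathbb E\Delta).$$
So $W_j$ is conditionally of type $(2^j,C\max_\Gamma\operatorname{diam}B_\Gamma)$. In the same way, comparing the bounding box of the whole sample with $[0,1]^d$, we see that $W_0$ is of type $(1,C)$. We take $E_0$ to be the whole space.

The diameters never exceed $\sqrt d$. On $\Omega$, since $2^j\le n$, the cells of level $j-1$ satisfy
$$\operatorname{diam}B_\Gamma\le C2^{-j/d}+2C_1n^{-3/10}\le C_22^{-3j/10}.$$
We take $E_j=\{\max_\Gamma\operatorname{diam}B_\Gamma\le C_22^{-3j/10}\}$, which belongs to $\mathcal F_j$ and contains $\Omega$.

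*The exchange steps.* Let $d=3$ and $j=dJ+l$, $1\le l\le6$. Let $W_j$ be the vector of values of $F$ after round $l$, minus its conditional mean given $\mathcal F_j$. Let $T_j$ be the mean of the permutation matrix of the remaining rounds. Again $V_{j+1}-V_j=T_jW_j$.

The blocks are the pairs of round $l$ and the unpaired nodes. There are at most $n\le2^j$ of them, and they are conditionally independent and centred. Their norms are at most $C$. On $E_j=\Omega\in\mathcal F_j$, their norms are at most $Cn^{-3/10}\le C2^{-3j/10}$. Lemma 2 completes the proof. □

**Remark.** Step 4 cannot be omitted. Let $d=3$ and $F(u)=u^{(3)}$, and use $\pi_0$. Proposition 4 and the steps $j\ge0$ of (9) remain valid, so $Q_F$ and $N(\mathbb EV,\mathrm{Id})$ are mutually contiguous. For $a=3$ we have $M_J=1$ and $w_{J-1}\le9/8$, whence $\gamma_J\ge\frac14$. The signs $\sigma_r$ are orthogonal as functions of $k$, so (14) gives
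$$|\mathbb EV-\mathbf F|^2\ge n(\gamma_J/2m)^2\ge m/64 .$$
Therefore $\|Q_F-P_F\|\to1$.

## 7. Matchings in dimension four and above

We now prove Proposition 6. With $\delta(u)$ as in the proof of Proposition 2, every bijection satisfies $\sum_k|D_k|^2\ge\sum_i\delta(U_i)^2$. The variables $m^2\delta(U_i)^2$ are i.i.d. and bounded, with mean $d/12$. For $d\ge5$ we have $n^{1/2}/m^2\to\infty$, so $\Sigma_n=n^{-1/2}\mathrm{Id}$ is suitable.

From now on $d=4$. Let $\mathcal D$ be the family of dyadic cubes $I\subset[0,1]^4$ of levels $l=0,\dots,J-1$. Such a cube has side $\ell_I=2^{-l}$ and volume $|I|=\ell_I^4$, and it contains $N_I=n|I|$ nodes. For a function $g$ supported in the unit cube, let $g_I$ be its copy on $I$, obtained by translation and dilation of the variable.

Fix a non-zero smooth function $\chi$, with compact support in $(0,1)^4$, which is odd with respect to the centre of the cube. By symmetry,
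$$\int\chi_I=0,\qquad\sum_k\chi_I(t_k)=0. \tag{16}$$

### 7.1. A test function with a controlled Hessian

The next lemma adapts to second derivatives the stopping construction used for the planar lower bound of Ajtai *et al.* (1984); see also Talagrand (2014).

**Lemma 3.** *With probability tending to one, there are $\epsilon_I\in\{-1,0,1\}$ such that $\phi=\sum_{I\in\mathcal D}\epsilon_I\ell_I^2\chi_I$ satisfies*
$$\sup|\nabla^2\phi|\le CJ^{3/4},\qquad\sum_i\phi(U_i)\ge cJn^{1/2}.$$

*Proof.* Put $x_I=N_I^{-1/2}\sum_i\chi_I(U_i)$. By (16), $\mathbb Ex_I^2=\int\chi^2$ and $\mathbb Ex_I^4\le C$. Hölder's inequality then gives $\mathbb E|x_I|\ge c$. So the variable
$$\Xi=\sum_I|I|\,|x_I|=n^{-1/2}\sum_I\ell_I^2\Big|\sum_i\chi_I(U_i)\Big|$$
has mean at least $3c_1J$ for some $c_1>0$. Changing one $U_i$ changes $\Xi$ by at most $Cn^{-1/2}\sum_l4^{-l}$. Revealing the $U_i$ one at a time, we deduce that $\operatorname{Var}\Xi\le C$. By the inequalities of Chebyshev and Markov, with probability tending to one,
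$$\Xi\ge2c_1J,\qquad\sum_I|I|\,x_I^2\le J^{5/4}. \tag{17}$$

Define the matrix-valued functions
$$h_l=\sum_{I\text{ of level }l}\operatorname{sgn}(x_I)(\nabla^2\chi)_I,\qquad H_l=\sum_{l'<l}h_{l'} .$$
The function $h_l$ is bounded by $C$, is Lipschitz with constant $C2^l$, and has mean zero on each cube of level $l$. Hence $H_l$ oscillates by at most $C$ on each such cube, and has there the same mean as $H_J$. In particular $|\int\langle h_l,H_l\rangle|\le C$, and so
$$\int|H_J|^2=\sum_{l<J}\int\{|h_l|^2+2\langle h_l,H_l\rangle\}\le CJ .$$

Call a cube of $\mathcal D$ *stopped* if it is contained in, or equal to, a cube of $\mathcal D$ on which the mean of $H_J$ has norm greater than $J^{3/4}$. The maximal stopped cubes are disjoint. By Jensen's inequality, their total volume is at most $J^{-3/2}\int|H_J|^2\le CJ^{-1/2}$. Summing over the levels,
$$\sum_{I\text{ stopped}}|I|\le CJ^{1/2}. \tag{18}$$
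Put $\epsilon_I=0$ if $I$ is stopped, and $\epsilon_I=\operatorname{sgn}(x_I)$ otherwise.

The unit cube is not stopped, and neither is any ancestor of a cube which is not stopped. Let $l$ be the level of the smallest cube containing $u$ which is not stopped. Then $\nabla^2\phi(u)=H_l(u)+h_l(u)$, and this has norm at most $J^{3/4}+C$.

Finally, by (17), (18) and Schwarz's inequality,
$$n^{-1/2}\sum_i\phi(U_i)=\Xi-\sum_{I\text{ stopped}}|I|\,|x_I|\ge2c_1J-CJ^{7/8},$$
which is at least $c_1J$ for large $J$. □

### 7.2. The quadratic form

For $I\in\mathcal D$ and $1\le a\le4$, define
$$y_{I,a}=\ell_IN_I^{-1/2}\big((\partial_a\chi)_I(t_k)\big)_k,\qquad\Sigma'=\sum_{I,a}y_{I,a}y_{I,a}^{\top}.$$
Vectors attached to disjoint cubes are orthogonal. For $I'\subset I$, the sum defining the scalar product has at most $N_{I'}$ non-zero terms, so
$$\langle y_{I,a},y_{I',a'}\rangle^2\le C\ell_I^2\ell_{I'}^2\,|I'|/|I| .$$
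Summing first over the subcubes $I'$ of a given level, and then over the levels, we get
$$\|\Sigma'\|_{HS}^2\le C\sum_I\ell_I^4=CJ .$$
For a small constant $c_2>0$, the deterministic matrix
$$\Sigma_n=c_2(n^{-1/2}\mathrm{Id}+J^{-1/2}\Sigma')$$
therefore satisfies $\|\Sigma_n\|_{HS}\le1$.

For any bijection, put
$$q_1=n^{-1/2}\sum_k|D_k|^2,\qquad q_2=J^{-1/2}\sum_{I,a}\langle y_{I,a},D^{(a)}\rangle^2,$$
so that $\sum_a|\Sigma_n^{1/2}D^{(a)}|^2\ge c_2(q_1+q_2)$. On the event of Lemma 3, (16) and Taylor's formula give
$$cJn^{1/2}\le\sum_k\{\phi(t_k+D_k)-\phi(t_k)\}\le\sum_{I,a}\epsilon_IN_I^{1/2}\langle y_{I,a},D^{(a)}\rangle+CJ^{3/4}\sum_k|D_k|^2 .$$
Since $\sum_{I,a}N_I=4Jn$, Schwarz's inequality bounds the right-hand side by $J^{3/4}n^{1/2}(2q_2^{1/2}+Cq_1)$. Hence $q_1+q_2\ge cJ^{1/4}$, for all bijections simultaneously. This proves Proposition 6. □

## 8. The Gaussian bounds

It remains to prove Proposition 5. We begin with a single block.

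**Lemma 4.** *Suppose that $\mathbb E\exp(|W|^2/\tau^2)\le2$. Let $\xi'$ be an independent standard normal vector of the same dimension, and put*
$$\Lambda=\mathbb E\big(\exp\{\langle W,\xi'\rangle-|W|^2/2\}\mid\xi'\big).$$

(i) *If $\beta\in\mathbb R$ and $\beta(\beta-1)\tau^2\le2$, then $\mathbb E\Lambda^\beta\le2$.*

(ii) *If $W$ is centred, $\alpha\ge2$, $\alpha\tau\le\frac13$ and $\beta\in\{\alpha,1-\alpha\}$, then $\mathbb E\Lambda^\beta\le1+C\alpha^2\tau^4$.*

*Proof.* (i) As $\mathbb E\Lambda=1$, the case $0\le\beta\le1$ follows by concavity. Otherwise $x^\beta$ is convex, and Jensen's inequality gives
$$\mathbb E\Lambda^\beta\le\mathbb E\exp\{\beta(\beta-1)|W|^2/2\}\le2 .$$

(ii) If $\xi_0$ is a standard normal variable and $w\ge0$, then
$$\|e^{w\xi_0-w^2/2}-1-w\xi_0\|_4\le Cw^2e^{2w^2}.$$
For $w\le1$ this follows from Taylor's formula, and for $w\ge1$ from $\|e^{w\xi_0-w^2/2}\|_4=e^{3w^2/2}$. Since $W$ is centred, the term $\langle W,\xi'\rangle$ may be subtracted inside the definition of $\Lambda$. As $\tau\le\frac16$, Minkowski's inequality yields
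$$\|\Lambda-1\|_4\le C\,\mathbb E\big(|W|^2e^{2|W|^2}\big)\le C\tau^2 .$$

For both values of $\beta$ we have $\beta(\beta-1)=\alpha(\alpha-1)$. So, for $x>0$,
$$x^\beta\le1+\beta(x-1)+\tfrac12\alpha^2(x-1)^2(1+x^{\beta-2}).$$
Taking $x=\Lambda$ and using Schwarz's inequality,
$$\mathbb E\Lambda^\beta\le1+C\alpha^2\tau^4\{1+(\mathbb E\Lambda^{2\beta-4})^{1/2}\}.$$
Now $|2\beta-4|\le3\alpha$ and $3\alpha(3\alpha+1)\tau^2\le2$, so part (i) bounds the last expectation by $2$. □

*Proof of Proposition 5.* Represent $\xi$ as $T\xi'+(\mathrm{Id}-TT^\top)^{1/2}\xi''$, where $\xi'$ and $\xi''$ are independent standard normal vectors, independent of $W$. Adding $TW$ to $\xi$ amounts to adding $W$ to $\xi'$. With $\Lambda$ as in Lemma 4 and $B=\{v+\xi\in A\}$, we thus have
$$\nu(A)=P(B),\qquad\nu'(A)=\mathbb E(\Lambda1_B).$$
Apply Hölder's inequality to $\Lambda\cdot1_B$ and to $1_B=(\Lambda1_B)^{1-1/\alpha}\Lambda^{1/\alpha-1}$. This gives (8) with
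$$K=\max(\mathbb E\Lambda^\alpha,\mathbb E\Lambda^{1-\alpha})^{1/\alpha}.$$
The variable $\Lambda$ is a product of at most $b$ independent factors, one for each block. Lemma 4, applied to each factor, gives the two stated values of $K$.

Under the conditions of (ii), we may also apply Lemma 4(ii) with $\alpha=2$. This gives
$$\|\nu-\nu'\|^2\le\mathbb E\Lambda^2-1\le\exp(Cb\tau^4)-1 .$$
Since $\|\nu-\nu'\|\le1$, we conclude that $\|\nu-\nu'\|\le Cb^{1/2}\tau^2$. □
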